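# The Set of Monotone Limits of a Linear Program

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and problem setting

This paper is concerned with the numbers that can occur as the limit of the values of a linear program when its data vary monotonically.

We work in the setting of Kretschmer [10] and Yamasaki [15]. Let $(X,Y)$ and $(Z,W)$ be two pairs of real linear spaces in duality, and write $((\ ,\ ))$ for the pairings. A program $(A,P,Q,y_0,z_0)$ consists of a linear map $A:X\to Z$, convex cones $P\subset X$ and $Q\subset Z$, and elements $y_0\in Y$ and $z_0\in Z$. Cones contain the origin, and $Q$ is always assumed to be weakly closed. We write $u\le v$ for $v-u\in Q$. The feasible set and the value are

$$S=\{x\in P;\ Ax\ge z_0\},\qquad M=\inf\{((x,y_0));\ x\in S\},$$

with $\inf\emptyset=\infty$. We write $R$ for the real line and $R_0=[0,\infty)$.

For $n\ge1$, let $S_n$ and $M_n$ belong to the program $(A_n,P,Q,y_n,z_n)$. We consider three of the six conditions of [15] and keep their numbers. In each of them, $A_nx\to Ax$ for every $x$, $y_n\to y_0$ and $z_n\to z_0$ weakly.

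- (II) $y_n=y_0$, $\ A_nx\le A_{n+1}x$ for $x\in P$, and $z_{n+1}\le z_n$.
- (V) $y_n=y_0$, $\ A_{n+1}x\le A_nx$ for $x\in P$, and $z_n\le z_{n+1}$.
- (VI) $A_n=A$, $\ z_n=z_0$, and $y_{n+1}-y_n$ lies in the dual cone $P^+$.

We write (II₀) and (V₀) for (II) and (V) with $A_n=A$.

Yamasaki obtained $\lim M_n=M$ from interior-point or compactness assumptions. His Theorem 9 gives it for (V₀) when the spaces are finite dimensional and the cones are polyhedral. His examples show that each of (II), (V) and (VI) can lead to another limit. We drop these assumptions and ask **how many different limits a single program can have**. The main case is (V₀). We denote by $\Lambda\subset[-\infty,\infty]$ the set of all limits $\lim M_n$ that arise from a given program under (V₀). It always contains $M$.

Consider first semi-infinite programs, which have finitely many variables and constraints indexed by $[0,1]^d$. We take the data in a Denjoy–Carleman class near the cube, and convergence of the data means locally uniform convergence of every derivative. We prove the following (Theorem 5).

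1. Condition (II₀) with $M_1<\infty$ always gives $\lim M_n=M$ if and only if the class is quasianalytic.
2. The set $\Lambda$ is always finite if and only if the class is quasianalytic and $d=1$. In that case every nonempty finite set of real numbers occurs as $\Lambda$.

The finiteness comes from a general theorem on projections of cones (Theorem 3), which has two further consequences.

3. A feasible second-order cone program with $k$ second-order cones has at most $2^k$ limits under (V₀), whatever the dimensions and the number of linear constraints. The bound is attained. For $k=0$ this is the feasible case of Yamasaki's Theorem 9.
4. The cone of positive semidefinite $3\times3$ matrices is not a linear image of a linear section of any finite product of second-order cones and cones of polynomials nonnegative on $[0,1]$, however large the degrees.

For arbitrary perturbations of a semi-infinite program, upper semicontinuity of the value is tied to a condition of Slater type [6]. Statement 1 needs no such condition. Tsuchiya, Lourenço, Muramatsu and Okuno [14] found continua of limits in semidefinite programming by perturbing the objective and the constraints together, whereas the objective is fixed in (V₀). Statement 4 was proved by Fawzi [7] for second-order cones, and by Saunderson [13] for cones whose nonzero proper faces are rays. Saunderson's obstruction depends on the length of chains of faces, which is unbounded for the cones admitted here. Sources of the techniques are indicated where they are used.

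## § 2. Preliminaries

Let $m=\{m_k\}$ be a nondecreasing, logarithmically convex sequence with $m_0=1$, and let $\Omega\subset R^d$ be open. The class $C_m(\Omega)$ consists of the smooth functions $f$ that satisfy, on each compact subset of $\Omega$ and for some constant $c$,

$$|\partial^\alpha f|\le c^{|\alpha|+1}\,|\alpha|!\,m_{|\alpha|}\qquad\text{for all }\alpha .$$

The class is *quasianalytic* if, on connected open sets, only the zero function has zero Taylor series at some point. By the Denjoy–Carleman theorem, this happens exactly when $\sum m_{k-1}/(km_k)=\infty$. The sequence $m_k=1$ gives the real analytic functions.

We use two known results.

**PROPOSITION 1** ([4], § 4 and Theorem 5.9). *Let $C_m$ be quasianalytic, and let $\mathcal C$ be the union of the classes defined by the shifted sequences $\{m_{k+j}\}_k$, $j\ge0$. Then $\mathcal C$ is closed under sums, products, composition and differentiation.*

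*Let $\Omega$ be connected, $F\subset\Omega$ compact and $0\ne f\in\mathcal C(\Omega)$. There are finitely many maps $\pi$ of class $\mathcal C$, each from a neighborhood of $I=[-1,1]^d$ into $\Omega$, such that the sets $\pi(I)$ cover $F$ and each $f\circ\pi$ is a monomial times a nowhere vanishing function of class $\mathcal C$.*

This form is obtained by covering the inverse image of $F$ under the resolution with coordinate cubes.

**PROPOSITION 2** ([8], Theorem 1.3.5). *If $C_m$ is not quasianalytic, every nonempty open interval contains the support of a nonzero smooth $\varphi\ge0$ with $|\varphi^{(k)}|\le c\,2^kk!\,m_k$ for all $k$ and some $c$.*

Here the cited theorem is applied to the numbers $a_0=\delta$ and $a_k=\min(\delta,\,m_{k-1}/(km_k))$, with $\delta$ small.

We pair $Z=C_m(\Omega)^p$ with the space of $p$-tuples of distributions with compact support in $\Omega$. Since $C^\infty(\Omega)$ is a Montel space, a sequence converges weakly if and only if every derivative converges locally uniformly. A *pointwise cone* is a cone

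$$Q=\{z\in Z;\ z(t)\in K_t\text{ for all }t\in F\},$$

where $F\subset\Omega$ is compact and the $K_t\subset R^p$ are closed convex cones, depending on $t$ in any manner.

A *semi-infinite program of type $(m,d)$* has $X$ finite dimensional, $P$ polyhedral, and $Q$ pointwise with $\Omega$ connected, $F=[0,1]^d$ and $K_t=R_0^p$.

In general paired spaces, we say that $Q$ has the *domination property* if the following holds: whenever $u_{n+1}\le u_n$ and $u_n\to0$ weakly, then for each $\varepsilon>0$

$$u_n\le\varepsilon u_1\qquad\text{for all large }n .$$

Note that $u_n\ge0$, because $Q$ is weakly closed.

We verify this property by means of the next lemma. Its scalar case is closely related to the principalization of quasianalytic ideals that are not finitely generated (see [3]). The proof below needs only the resolution of one function.

**LEMMA 1.** *Let $\mathcal C$ be as in Proposition 1, let $E\subset\mathcal C(\Omega)^p$ be nonempty, and let $F\subset\Omega$ be compact. There exist $f_1,\dots,f_N\in E$ and a continuous seminorm $q$ on $C^\infty(\Omega)^p$ such that, for every $g\in E$ and $t\in F$, there are numbers $c_i$ with*

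$$g(t)=\sum_i c_if_i(t),\qquad |c_i|\le q(g).$$

PROOF. Call the assertion $H(d,p)$, where $R^0$ is a point. The case $H(0,1)$ is obvious, so two implications suffice.

*$H(d,1)$ implies $H(d,p)$.* For $1\le r\le p$, let $E_r\subset\mathcal C(\Omega)$ be the set of $r\times r$ minors of matrices with columns in $E$. Apply $H(d,1)$ to each $E_r$, and let $f_1,\dots,f_N$ be all the columns that occur in the selected minors. Let $\Delta_r(t)$ be the largest absolute value at $t$ of an $r\times r$ minor with columns among the $f_i$. There is then a continuous seminorm $q_0$ such that

$$|h(t)|\le q_0(h)\Delta_r(t)\qquad(h\in E_r,\ t\in F).$$

Fix $t\in F$, and let $r$ be the dimension of the span of $\{g(t);\ g\in E\}$. We may assume $r>0$. Then $\Delta_r(t)>0$, and the columns of a minor attaining $\Delta_r(t)$ form a basis of this span.

By Cramer's rule, each coordinate of $g(t)$ in this basis has absolute value $|(Tg)(t)|/\Delta_r(t)\le q_0(Tg)$. Here $Tg\in E_r$ is the minor obtained by replacing one column with $g$. Only finitely many such continuous linear maps $T$ occur as $t$ varies, so we can take $q=\max_T q_0\circ T$.

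*If $H(d-1,k)$ holds for all $k$, then $H(d,1)$ holds.* It is enough to treat each member of a finite cover of $F$. We may thus assume that $\Omega$ is connected and that $E$ contains some $f\ne0$. Composition with a smooth map is continuous in $C^\infty$. By Proposition 1 we may therefore assume that $F=I$ and $|f(t)|\ge c|t^\alpha|$ on $I$, with $c>0$.

Put $k=|\alpha|$. The case $k=0$ is clear. Otherwise, divide $I$ according to which coordinate has the least absolute value. By symmetry we need only consider the part where this coordinate is $t_d$. There

$$|f(t)|\ge c|t_d|^k .$$

Write $t=(t',t_d)$ and $Jg(t')=(\partial_d^{\,i}g(t',0))_{0\le i<k}$. By $H(d-1,k)$, there are $f_1,\dots,f_N\in E$ and a continuous seminorm $q'$ such that, for $g\in E$ and $t'\in[-1,1]^{d-1}$,

$$Jg(t')=\sum c_iJf_i(t'),\qquad |c_i|\le q'(Jg).$$

Keep $t'$ and the $c_i$ fixed. Taylor's formula in $t_d$ gives

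$$\Big|g(t)-\sum c_if_i(t)\Big|\le|t_d|^k\Big(\max_I|\partial_d^kg|+q'(Jg)\sum_i\max_I|\partial_d^kf_i|\Big)\le q''(g)\,|f(t)|$$

for a continuous seminorm $q''$. Hence $f,f_1,\dots,f_N$ have the required property. ∎

**LEMMA 2.** *Let $Q$ be a pointwise cone in a quasianalytic class, and let $e\in Q$. There is a continuous seminorm $q$ on $C^\infty(\Omega)^p$ such that $u\le q(u)e$ whenever $0\le u\le e$. Consequently $Q$ has the domination property. So does every closed convex cone in a finite dimensional space.*

PROOF. Apply Lemma 1 to $E=\{u;\ 0\le u\le e\}$. For $u\in E$ and $t\in F$,

$$q(u)\sum f_i(t)-u(t)=\sum(q(u)-c_i)f_i(t)\in K_t .$$

Thus $u\le Nq(u)e$, and we replace $q$ by $Nq$. The domination property follows by taking $e=u_1$. The last assertion is the case $d=0$. ∎

## § 3. The case where the values decrease

Assume (II) and $M_1<\infty$. Since $Q$ is weakly closed, we have $(A-A_n)(P)\subset Q$, $z_n\ge z_0$ and $S_n\subset S_{n+1}\subset S$. The face of $P$ generated by the convex set $\bigcup S_n$ is

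$$P_\infty=\Big\{x\in P;\ \lambda\bar x-x\in P\text{ for some }\lambda\ge1\text{ and }\bar x\in\bigcup S_n\Big\}.$$

**THEOREM 1.** *Assume that $Q$ has the domination property, that (II) holds and that $M_1<\infty$. Then $\lim M_n$ is the value of the program $(A,P_\infty,Q,y_0,z_0)$. Under (II₀), this limit is $M$.*

*If (II₀) holds, $Q$ is a pointwise cone in a quasianalytic class, and $M$ and $M_1$ are finite, then*

$$0\le M_n-M\le q(z_n-z_0)\,(M_1-M),$$

*where $q$ is a continuous seminorm on $C^\infty(\Omega)^p$ depending only on $Q$ and $z_1-z_0$.*

PROOF. One inequality follows from $S_n\subset S\cap P_\infty$. For the other, let $x\in S\cap P_\infty$, and choose $\bar x\in S_l$ and $\lambda\ge1$ with $\lambda\bar x-x\in P$. The elements

$$u_n=(A-A_n)\bar x+z_n-z_0$$

decrease weakly to $0$, and $u_l\le A\bar x-z_0$. For $0<\rho<1$ put $x_\rho=(1-\rho)x+\rho\bar x$. Since $\lambda\bar x-x_\rho\in P$, we have

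$$A_nx_\rho-z_n=(Ax_\rho-z_0)-(A-A_n)x_\rho-(z_n-z_0)\ge\rho u_l-\lambda u_n .$$

By the domination property for $\{u_n\}_{n\ge l}$, it follows that $x_\rho\in S_n$ for large $n$. Letting $\rho\to0$ gives $\lim M_n\le((x,y_0))$.

Now assume (II₀). If $z_n-z_0\le\rho(z_1-z_0)$ and $0\le\rho\le1$, then

$$(1-\rho)S+\rho S_1\subset S_n .$$

For large $n$ we may take $\rho$ arbitrarily small, so $\lim M_n=M$. For the estimate, take $\rho=\min(1,q(z_n-z_0))$ with $q$ from Lemma 2. ∎

Thus, under the domination property, a wrong limit in (II) arises only because the feasible solutions stay in a proper face of $P$. In Example 1 of [15] this face is a coordinate half-axis.

The property is also necessary for the conclusion about (II₀) to hold for all programs with cone $Q$. Indeed, let $u_n$ decrease weakly to $0$, and take $X=R$, $P=R_0$, $y_0=1$, $Ax=xu_1$ and $z_n=u_n$. Then $M=0$ and $M_n=\inf\{x\ge0;\ u_n\le xu_1\}\le1$.

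## § 4. The case where the values increase

Condition (VI) is settled in the same way.

**THEOREM 2.** *Assume that $P^+$ has the domination property, that (VI) holds and that $M_1>-\infty$. Then $\lim M_n=M$.*

PROOF. We may assume $S\ne\emptyset$, so that $-\infty<M_1\le M_n\le M<\infty$. Let $0<\varepsilon<1$. For large $n$ we have $y_n-(1-\varepsilon)y_0-\varepsilon y_1\in P^+$. Hence $M_n\ge(1-\varepsilon)M+\varepsilon M_1$. ∎

By Lemma 2, this applies to programs over the nonnegative measures on a compact set when the objectives lie in a quasianalytic class and converge with all derivatives.

We turn to (V₀). Let $M(z)$ be the value of $(A,P,Q,y_0,z)$, which is a nondecreasing function of $z$. For $u\in Q$ put

$$L(u)=\lim_{\varepsilon\downarrow0}M(z_0-\varepsilon u)=\sup_{\varepsilon>0}M(z_0-\varepsilon u).$$

Taking $z_n=z_0-u/n$ shows that $L(u)\in\Lambda$.

**LEMMA 3.** *If $Q$ has the domination property and (V₀) holds, then $\lim M_n=\sup_lL(z_0-z_l)$.*

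PROOF. Clearly $M_l\le L(z_0-z_l)$. Given $l$ and $\varepsilon>0$, we have $z_n\ge z_0-\varepsilon(z_0-z_l)$ for large $n$. Hence $\lim M_n\ge L(z_0-z_l)$. ∎

A *cell* in a real linear space is a nonempty set $C$ defined by finitely many homogeneous linear equations and strict inequalities. We write $\hat C$ for the set obtained by making the inequalities weak.

We call a convex cone $K$ *tame* if it satisfies the following conditions.

- $K\cap(-K)=\{0\}$, and the finite dimensional sections of $K$ are closed.
- For each nonzero $b\in K$, the cone $K+Rb$ has a partition into finitely many cells such that the sum of any two of them lies in one of them.

If at most $\nu$ cells suffice for every $b$, we say that $K$ is tame *of order $\nu$*.

**LEMMA 4.** *The half-line $R_0$ is tame of order $1$, and every second-order cone $\{(\xi,\eta)\in R\times R^l;\ \xi\ge|\eta|\}$ is tame of order $2$.*

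*The cone of nonnegative members of a linear space $E\subset C[0,1]$ is tame in each of the following cases.*

(a) *$E$ is finite dimensional, and each nonzero member has finitely many zeros.*

(b) *$E$ consists of the restrictions of $C_m(\Omega)$, where $C_m$ is quasianalytic and $\Omega\supset[0,1]$ is an open interval.*

PROOF. The first condition in the definition is clear in all cases. In finite dimensions, $K+Rb$ is the whole space if $b$ is an interior point. This settles $R_0$. For a boundary point $b=(1,\eta_0)$ of a second-order cone, the identity

$$(\xi+\lambda)^2-|\eta+\lambda\eta_0|^2=2\lambda(\xi-\eta\cdot\eta_0)+\xi^2-|\eta|^2$$

shows that $K+Rb$ is the union of the two cells $\{\xi>\eta\cdot\eta_0\}$ and $Rb$.

In both (a) and (b), each nonzero member of $E$ has finitely many zeros. Fix a nonzero $b\ge0$. For each zero $t_0$ of $b$ and each side of $t_0$ within $[0,1]$, let $T$ be the cone of those $g\in E$ for which $g+\lambda b\ge0$ near $t_0$ on that side, for some $\lambda$. By compactness, $K+Rb$ is the intersection of these finitely many cones $T$.

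Every $g$ has constant sign near $t_0$ on the given side, so $T\cup(-T)=E$. Moreover $T\cap(-T)$ has finite codimension. In case (b), this is because it contains every function that vanishes at $t_0$ to at least the order of $b$.

Such a cone is lexicographic, by a classical argument (cf. [9]). If $T\ne E$, separation in $E/(T\cap(-T))$ gives a nonzero linear functional $\ell_1\ge0$ on $T$. Since $T\cup(-T)=E$, the cone $T$ contains $\{\ell_1>0\}$. We repeat the argument in $\ker\ell_1$. After finitely many steps, $T$ is partitioned into the cells

$$\{\ell_1=\dots=\ell_{i-1}=0<\ell_i\}\quad(1\le i\le r),\qquad\{\ell_1=\dots=\ell_r=0\}.$$

The sum of two of these cells lies in the earlier one. The nonempty intersections of such cells, one for each $T$, form the required partition. ∎

We say that a cone $D$ in a real linear space $V$ is *represented by* cones $K_1,\dots,K_s$ if

$$D=\{v\in V;\ \text{there is }x\in U\text{ with }B_j(x,v)\in K_j\text{ for all }j\},$$

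where $U$ is a finite dimensional space and the $B_j$ are linear maps on $U\times V$. Such a cone need not be closed, and taking closures need not commute with taking sections. The next theorem shows that, for tame cones, this can fail in only finitely many ways.

**THEOREM 3.** *Let $D\subset V$ be represented by tame cones $K_1,\dots,K_s$. There are finitely many convex cones $D_1,\dots,D_N\subset V$, with closed finite dimensional sections, such that every finite dimensional affine subspace $H$ meeting $D$ satisfies*

$$\overline{D\cap H}=D_i\cap H\qquad\text{for some }i .$$

*If each $K_j$ is tame of order $\nu_j$, one can take $N\le\nu_1\cdots\nu_s$.*

The proof eliminates directions of recession one at a time. This idea goes back to Abrams [1] and is dual to facial reduction [5]. It was applied to second-order cones in [11], and the zeros of analytic constraints were used to describe feasible directions in [2]. The point here is that a single finite tree of eliminations serves all $H$.

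PROOF. We use induction on $\dim U$. Suppose first that no nonzero $e\in U$ satisfies $B_j(e,0)\in K_j$ for all $j$. This includes the case $U=\{0\}$. For a finite dimensional subspace $V'\subset V$, the solutions $(x,v)\in U\times V'$ form a closed cone that meets the kernel of the projection onto $V'$ only at $0$. Its image $D\cap V'$ is therefore closed, and we take $N=1$ and $D_1=D$.

Otherwise fix such an $e$ and a complement $U'$ of $Re$ in $U$. Put $b_j=B_j(e,0)$ and $J=\{j;\ b_j\ne0\}$. Since $K_j+R_0b_j\subset K_j$, we have $v\in D$ if and only if some $x\in U'$ satisfies

$$B_j(x,v)\in K_j+Rb_j\qquad\text{for all }j. \tag{1}$$

For each $j\in J$, fix a partition of $K_j+Rb_j$ as in the definition of tameness. For every choice $\sigma=(C_j)_{j\in J}$ of one cell from each partition, let $D^\sigma$ be the set of $v$ for which some $x\in U'$ satisfies

$$B_j(x,v)\in\hat C_j\quad(j\in J),\qquad B_j(x,v)\in K_j\quad(j\notin J). \tag{2}$$

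The cone $D^\sigma$ is represented by the $K_j$ with $j\notin J$ and by half-lines, with one variable fewer. The induction hypothesis therefore applies to it. If the orders are finite, it gives at most $\prod_{j\notin J}\nu_j$ cones for each of at most $\prod_{j\in J}\nu_j$ choices of $\sigma$. It remains to find, for every $H$ meeting $D$, a choice $\sigma$ such that

$$D\cap H\subset D^\sigma\cap H\subset\overline{D\cap H}. \tag{3}$$

Let $G$ be the nonempty convex set of points of $U'\times H$ satisfying (1). Choose $g_1,\dots,g_r\in G$, $r\ge1$, so that for each $j\in J$, every cell meeting $B_j(G)$ contains some $B_jg_i$. Let $\bar g$ be the barycenter of the $g_i$, and let $C_j$ be the cell containing $B_j\bar g$. This defines $\sigma$.

By the condition on sums, $C_j$ contains the sum of the $r$ cells in which $B_jg_1,\dots,B_jg_r$ lie. Let $g\in G$, and choose $i$ so that $B_jg$ and $B_jg_i$ lie in the same cell. Then

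$$B_jg+\delta\sum_{l\ne i}B_jg_l\in C_j\qquad\text{for all }\delta>0 .$$

Hence $B_jg\in\hat C_j$. This proves the first inclusion in (3).

Conversely, let $g\in U'\times H$ satisfy (2), and let $0<\delta<1$. Then $B_j((1-\delta)g+\delta\bar g)$ lies in $C_j$ for $j\in J$ and in $K_j$ for $j\notin J$. Hence $(1-\delta)g+\delta\bar g\in G$, and letting $\delta\to0$ gives the second inclusion. ∎

We can now prove the main result.

**THEOREM 4.** *Assume that $X$ is finite dimensional, that $Q$ has the domination property, and that $P\times Q$ is represented by tame cones $K_1,\dots,K_s$. Then $\Lambda$ is finite, with a bound on its size that is independent of $z_0$. If each $K_j$ is tame of order $\nu_j$ and $M<\infty$, then $\Lambda$ has at most $\nu_1\cdots\nu_s$ elements.*

PROOF. The cone

$$D=\{(z,r)\in Z\times R;\ Ax\ge z\text{ and }((x,y_0))\le r\text{ for some }x\in P\}$$

is represented by $K_1,\dots,K_s$ and $R_0$. Let $D_1,\dots,D_N$ be given by Theorem 3. For $u\in Q$, put $H_u=\{(z_0-\varepsilon u,r);\ \varepsilon,r\in R\}$. We claim that

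$$L(u)=\inf\{r;\ (z_0,r)\in\overline{D\cap H_u}\}. \tag{4}$$

This is clear for $u=0$, so let $u\ne0$. If $r>L(u)$, then $(z_0-\varepsilon u,r)\in D$ for all $\varepsilon>0$, and $(z_0,r)$ lies in the closure. Conversely, suppose that $(z_0-\varepsilon_iu,r_i)\in D$, with $\varepsilon_i\to0$ and $r_i\to r$. For each $\varepsilon>0$ and all large $i$,

$$M(z_0-\varepsilon u)\le M(z_0-\varepsilon_iu)\le r_i .$$

Thus $L(u)\le r$, which proves (4).

Every $H_u$ contains the line $\{z_0\}\times R$. If $H_u$ meets $D$, then (4) shows that $L(u)$ is one of the $N$ numbers $\inf\{r;\ (z_0,r)\in D_i\}$. Otherwise $L(u)=\infty$, and this case does not occur when $M<\infty$. By Lemma 3, each element of $\Lambda$ is a supremum of some of these finitely many values, and so is one of them. ∎

Lemmas 2 and 4 now give two corollaries.

**COROLLARY 1.** *If $C_m$ is quasianalytic, then $\Lambda$ is finite for every semi-infinite program of type $(m,1)$.*

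**COROLLARY 2.** *Let $X$ and $Z$ be finite dimensional, and let $P\times Q$ be represented by $k$ second-order cones and any number of half-lines. If $M<\infty$, then $\Lambda$ has at most $2^k$ elements.*

Theorem 3 also yields the extension of Fawzi's theorem announced in § 1.

**COROLLARY 3.** *Neither the cone of positive semidefinite $3\times3$ matrices nor its subcone of Hankel matrices is represented by tame cones.*

PROOF. A representation of the first cone gives one of the second. It then gives one of the cone $D$ of those $(\mu_0,\dots,\mu_3)$ for which $(\mu_{i+j})_{0\le i,j\le2}$ is positive semidefinite for some $\mu_4$.

Let $H_\theta=\{(1,\theta,\theta^2,r);\ r\in R\}$. Over this line, the quadratic form vanishes at $(\theta,-1,0)$. If the matrix is positive semidefinite, it annihilates this vector, which forces $r=\theta^3$. Hence $D\cap H_\theta$ is the single point $v_\theta=(1,\theta,\theta^2,\theta^3)$.

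By Theorem 3, some closed convex cone $D_i$ satisfies $D_i\cap H_\theta=\{v_\theta\}$ for arbitrarily large $\theta$. It contains $\lim\theta^{-3}v_\theta=(0,0,0,1)$. Then $D_i\cap H_\theta$ contains a half-line for each such $\theta$, a contradiction. ∎

## § 5. Counter examples

We show that the preceding results are sharp in several respects. In Examples 1 to 4, we take $X=R^2$ and minimize $x_2$, and $P=X$ unless stated otherwise.

**EXAMPLE 1** (every finite set occurs). Let $C_m$ be quasianalytic, $d=1$ and $a_0<a_1<\dots<a_N$. Choose distinct points $t_1,\dots,t_N\in(0,1)$ and a polynomial $a$ with $a(t_j)=a_j$. Put $h=\prod(t-t_j)^2$ and

$$Ax=(x_1h^2+x_2h,\ x_2),\qquad z_0=(ah,\ a_0).$$

For $u=(g_1,g_2)\in Q$, let $J=\{j;\ g_1(t_j)=0\}$. For $j\in J$, the quotient $g_1/h$ has a finite limit $\gamma_j$ at $t_j$. The constraint

$$x_1h^2+(x_2-a)h+\varepsilon g_1\ge0$$

forces $x_2\ge a_j-\varepsilon\gamma_j$ for $j\in J$. It holds for large $x_1$ if all these inequalities are strict. Thus $L(u)=\max\{a_j;\ j\in J\cup\{0\}\}$. Every $J$ occurs, so Lemma 3 gives $\Lambda=\{a_0,\dots,a_N\}$.

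**EXAMPLE 2** (two parameters). Let $d\ge2$ and $0\le\theta\le1$, and put

$$Ax=x_1t_1^2+x_2t_1,\qquad z_0=t_1t_2,\qquad z_n=z_0-(t_2-\theta)^2/n .$$

Condition (V₀) holds. Taking $t_2=\theta$ and $t_1\downarrow0$ shows that $M_n\ge\theta$. The point $x=(n,\theta)$ is feasible, because $n\xi^2-\xi\eta+\eta^2/n\ge0$ for all $\xi,\eta$. Hence $M_n=\theta$ and $\Lambda\supset[0,1]$, although all the data are polynomials.

**EXAMPLE 3** (varying operators). Let $d=1$, $P=R_0\times R$ and $0\le\theta\le1$, and put

$$A_nx=x_1(t-\theta)^2/n+x_2,\qquad Ax=x_2,\qquad z_n=z_0=t .$$

Then (V) holds. Feasibility requires $x_2\ge\theta$, and every $x_2>\theta$ is feasible with large $x_1$. So $M_n=\theta$, and the finiteness in Corollary 1 does not extend from (V₀) to (V).

**EXAMPLE 4** (classes that are not quasianalytic). Suppose that $C_m$ is not quasianalytic. By Proposition 2, choose nonzero functions $\varphi_j\ge0$ with disjoint supports in $(0,1)$. Choose $s_j$ with $\varphi_j(s_j)>0$, and put $\tau_j=t-s_j$. By Leibniz's rule, we can multiply each $\varphi_j$ by a positive constant so that

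$$|(\tau_j^l\varphi_j)^{(k)}|\le2^{-j}3^kk!\,m_k\qquad(l=0,2,4;\ k\ge0).$$

All the series below then converge with every derivative, and their sums belong to $C_m(R)$.

Let $\{a_j\}$ enumerate the rationals in $[0,1]$. For $0\le\theta\le1$, put

$$Ax=\sum_j(x_1\tau_j^4+x_2\tau_j^2)\varphi_j,\qquad z_0=\sum_ja_j\tau_j^2\varphi_j,\qquad z_n=z_0-\frac1n\sum_{a_j>\theta}\varphi_j .$$

If $a_j\le\theta$, the constraint near $s_j$ forces $x_2\ge a_j$. The point $(n,\theta)$ is feasible, since $n\tau^4-\tau^2+1/n\ge0$. Hence $M_n=\theta$ and $\Lambda\supset[0,1]$.

**EXAMPLE 5** (failure under (II₀)). We adapt the example of Kretschmer reproduced as Example 2 in [15]. Let $X=P=R$, $y_0=1$ and $z_0=0$. With the functions of Example 4, put $z_n=\sum_{j\ge n}\varphi_j$ and $Ax=xz_1$. Then (II₀) holds, but $M_n=1$ and $M=0$.

The same values arise for $Ax=xt^{2k}$ and $z_n=t^{2k}e^{-nt^2}$, where $k\ge1$. These analytic functions decrease to $0$, and their derivatives of order less than $2k$ tend to $0$ uniformly. Thus convergence of a fixed finite number of derivatives does not suffice in Theorem 1.

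**EXAMPLE 6** (the bound $2^k$ is attained). Minimize $x_2\ge0$ subject to the condition that $(x_1,x_1,x_2-1)$ lie in the second-order cone of $R^3$. The value is $1$. If $1/n$ is added to the first component, the value becomes $0$.

Take $k$ independent copies, and add their objectives with weights $1,2,\dots,2^{k-1}$. Perturbing an arbitrary subset of the copies gives each of the limits $0,1,\dots,2^k-1$.

**EXAMPLE 7** (one semidefinite block of order three). Minimize $-x_3$ subject to $x_2\le1$ and the positive semidefiniteness of

$$\begin{pmatrix}\varepsilon&\varepsilon\theta&x_2\\ \varepsilon\theta&\varepsilon\theta^2&x_3\\ x_2&x_3&x_1\end{pmatrix},\qquad\theta\ge0 .$$

For $\varepsilon=0$, the program does not depend on $\theta$ and has value $0$. For $\varepsilon=1/n$, a suitable $x_1$ exists exactly when $x_3=\theta x_2$, by the usual range condition (see [12], Proposition 2.6). Hence $M_n=-\theta$ and $\Lambda\supset(-\infty,0]$.

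Combining Theorem 1, Lemma 2 and Corollary 1 with Examples 1, 2, 4 and 5, we obtain the classification stated in § 1. For $d>1$, the functions in Example 5 are regarded as functions of the first coordinate.

**THEOREM 5.** *Let $d\ge1$, and consider all semi-infinite programs of type $(m,d)$.*

(a) *Condition (II₀) with $M_1<\infty$ always implies $\lim M_n=M$ if and only if $C_m$ is quasianalytic.*

(b) *The set $\Lambda$ is always finite if and only if $C_m$ is quasianalytic and $d=1$. In that case every nonempty finite subset of $R$ occurs as $\Lambda$. In every other case, $\Lambda\supset[0,1]$ for some program.*

## References

[1] R. A. Abrams: Projections of convex programs with unattained infima, *SIAM J. Control*, **13** (1975), 706–718.

[2] E. J. Anderson and A. S. Lewis: An extension of the simplex algorithm for semi-infinite linear programming, *Math. Programming*, **44** (1989), 247–269.

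[3] A. Belotto da Silva and E. Bierstone: Monomialization of a quasianalytic morphism, arXiv:1907.09502.

[4] E. Bierstone and P. D. Milman: Resolution of singularities in Denjoy–Carleman classes, *Selecta Math.*, **10** (2004), 1–28; arXiv:math/0108204.

[5] J. M. Borwein and H. Wolkowicz: Regularizing the abstract convex program, *J. Math. Anal. Appl.*, **83** (1981), 495–530.

[6] M. J. Cánovas, M. A. López, J. Parra and M. I. Todorov: Stability and well-posedness in linear semi-infinite programming, *SIAM J. Optim.*, **10** (1999), 82–98.

[7] H. Fawzi: On representing the positive semidefinite cone using the second-order cone, *Math. Program.*, **175** (2019), 109–118.

[8] L. Hörmander: *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[9] V. Klee: The structure of semispaces, *Math. Scand.*, **4** (1956), 54–64.

[10] K. S. Kretschmer: Programmes in paired spaces, *Canad. J. Math.*, **13** (1961), 221–238.

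[11] B. F. Lourenço, M. Muramatsu and T. Tsuchiya: Weak infeasibility in second order cone programming, *Optim. Lett.*, **10** (2016), 1743–1755.

[12] T. Netzer: On semidefinite representations of non-closed sets, arXiv:0907.2764.

[13] J. Saunderson: Limitations on the expressive power of convex cones without long chains of faces, *SIAM J. Optim.*, **30** (2020), 1033–1047.

[14] T. Tsuchiya, B. F. Lourenço, M. Muramatsu and T. Okuno: A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms, arXiv:1912.09696.

[15] M. Yamasaki: Monotone limits in linear programming problems, *J. Sci. Hiroshima Univ. Ser. A-I Math.*, **34** (1970).
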